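# OVERSHOOT OF THE CUT-OFF FREQUENCY AND AN ASYMPTOTICALLY DISTRIBUTION-FREE SELECTION CRITERION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Stabilized bandwidth selectors discard the sample characteristic function beyond a cut-off frequency, chosen by minimizing a penalized integral. Chiu (2000) took the penalty to be 2.55, or 3.23 after boundary adjustment, so that a random walk model of the criterion runs on into the noise with probability 0.1. We find the large sample probability for the integral criterion itself, for an arbitrary fixed density and at any frequency beyond which the signal is negligible. It exceeds the random walk value for every density and every penalty greater than one. For the two recommended penalties it lies between 0.12 and 0.22, and no such penalty makes it independent of the density. Under a regular variation condition, the ratio of the two probabilities converges as the penalty grows. The limit is at least 3/2, and equals 3/2 whenever the variance is finite. We then show that thresholding the integrand at the level of the penalty makes the limiting probability the same for all densities. It is 0.1 at the penalties 2.625 and 3.374.

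*Key words and phrases:* Arc sine law, ballot theorem, bandwidth selection, characteristic function, maximal ergodic theorem, stationary Gaussian process.

## 1. Introduction

Let $X_1,\ldots,X_n$ be independent observations with density $f$ and characteristic function $\phi$, and let $\tilde\phi(\lambda)=n^{-1}\sum\exp(i\lambda X_j)$. At high frequencies $\tilde\phi$ is almost entirely noise. The bandwidth selectors of Chiu (1991, 1992) therefore use it only up to a cut-off frequency $\Lambda$, which Chiu (2000) chooses by minimizing

$$c\Lambda-n\int_0^\Lambda|\tilde\phi(\lambda)|^2d\lambda \tag{1.1}$$

with $c=2.55$. For a density with a boundary at zero, he applies a similar criterion to the adjusted real part of $\tilde\phi$, with $c=3.23$.

Both constants come from a model in which the criterion, once the signal has died out, is a random walk with independent increments. They give the walk probability 0.9 of having its minimum at its starting point. However, (1.1) integrates over a continuum of frequencies, and the correlation between the noise at $\lambda$ and at $\lambda+t$ is about $\phi(t)$. We ask what the probability is for the actual criterion, and whether a criterion of this kind can be calibrated without knowing $f$.

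The random walk calculation is the arc sine law for model selection, see Shibata (1976) and Woodroofe (1982). It also gives the null distribution of the order selection test of Eubank and Hart (1992). When unequal variances make the Fourier coefficients dependent, Chen, Hart and Wang (2001) calibrate that test by the bootstrap. Other rules choose frequencies by comparing $|\tilde\phi|$ with a threshold, see Politis (2003), Bernacchia and Pigolotti (2011), Glad, Hjort and Ushakov (2026) and Thornton (2026). We know of no earlier determination of the probability for (1.1), nor of a cut-off rule whose limiting error probability has a prescribed positive value for every density.

Our approach replaces independence by stationarity. It rests on a classical identity, the case of equality in the maximal ergodic theorem for flows (Marcus and Petersen (1979)). This identity fixes a weighted probability of stopping, the weight being the slope of the criterion at the stopping point. Gaussian inequalities turn it into bounds on the unweighted probability. If the criterion is modified so that it can rise at only one slope, the weight is constant and the probability is known exactly. This last mechanism is that of the ballot theorems of Takács (1967) and Kallenberg (1999).

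Section 2 reviews the criteria. In Section 3, we obtain the limiting probability with no moment or boundedness condition on $f$, and show that the arc sine law always understates it. Section 4 describes how it depends on $f$. The modified criterion is introduced in Section 5, and Section 6 gives a version for a grid of frequencies. The proofs are collected in Section 7. All limits in $n$ are taken with $f$ fixed.

## 2. The Cut-off Frequency and the Arc Sine Law

We treat the two criteria together, using $d$ for the degrees of freedom of the noise at one frequency. For $d=2$, let $r=\phi$, $\tilde r=\tilde\phi$ and $\chi(x)=e^{ix}$. For $d=1$, let $r=\mathrm{Re}\,\phi$, $\tilde r=\mathrm{Re}\,\tilde\phi$ and $\chi(x)=\sqrt2\cos x$.

Let $\psi_n$ be a continuous function, possibly depending on the data, which vanishes at infinity. It is zero in (1.1), and is the fitted boundary term $\psi(\hat\theta,\cdot)$ in the adjusted procedure. For $c>1$, define

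$$Y_n(\lambda)=\frac{2n}{d}|\tilde r(\lambda)-\psi_n(\lambda)|^2,\qquad C(\Lambda)=c\Lambda-\int_0^\Lambda Y_n(\lambda)d\lambda. \tag{2.1}$$

Up to normalization, these are the criteria (2.8) and (3.6) of Chiu (2000). In the latter we give the integral the same sign as in the former, and omit a truncation of the integrand.

With probability one, $\Lambda^{-1}\int_0^\Lambda Y_n\to1$ as $\Lambda\to\infty$. Hence $C$ has a smallest minimizer $\hat\Lambda(c)$. We say that $C$ *overshoots* $\lambda$ if $C(\Lambda)<C(\lambda)$ for some $\Lambda>\lambda$.

Where there is no signal, $Y_n(\lambda)$ is approximately distributed as $Y=\chi^2_d/d$. Let $S_k$ be the random walk whose increments are distributed as $Y-c$. Its overshoot probability is (Feller (1971, Chap. XII))

$$p_{\rm rw}(c)=P\Big(\max_{k\ge1}S_k>0\Big)=1-\exp\Big\{-\sum_{k\ge1}k^{-1}P(\chi^2_{kd}>kdc)\Big\}. \tag{2.2}$$

This is 0.10 when $(d,c)$ is $(2,2.55)$ or $(1,3.23)$. By Chernoff's bound, the $k$th probability in the sum is at most $(ce^{1-c})^{kd/2}$. Thus $p_{\rm rw}(c)\sim P(Y>c)$ as $c\to\infty$.

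## 3. The Probability of Overshoot

Let $Z$ be a measurable, centered, stationary Gaussian process with $E\{Z(t)\overline{Z(s)}\}=r(t-s)$. It is real when $d=1$, and complex with $E\{Z(t)Z(s)\}=0$ when $d=2$. Put

$$Y(t)=|Z(t)|^2,\qquad M=\sup_{t>0}\frac1t\int_0^tY(s)ds,\qquad p_f(c)=P(M>c). \tag{3.1}$$

Let $\lambda_n$ be a nonrandom sequence of frequencies. The first assumption below says that only noise remains beyond $\lambda_n$. The second says that the signal ends abruptly there.

**Assumption 1.** $\sup_{\lambda\ge\lambda_n}|r(\lambda)|\to0$, and $n^{1/2}\sup_{\lambda\ge\lambda_n}|r(\lambda)-\psi_n(\lambda)|\to0$ in probability.

**Assumption 2.** For every small $\epsilon>0$, $(n/\lambda_n)\int_{\lambda_n-\epsilon}^{\lambda_n}|r-\psi_n|^2\to\infty$ in probability.

**Theorem 1.** *Let $f$ be any density and let $c>1$. Under Assumption* 1, *the probability that $C$ overshoots $\lambda_n$ converges to $p_f(c)$. Consequently $\limsup P\{\hat\Lambda(c)>\lambda_n\}\le p_f(c)$. If Assumption* 2 *also holds, then $P\{\hat\Lambda(c)>\lambda_n\}\to p_f(c)$.*

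By the Riemann–Lebesgue lemma, Assumption 1 holds for every $f$ if $\lambda_n$ grows fast enough. For a boundary adjustment with $r-\psi_n=O_p(n^{-2/7}\lambda^{-2}+\lambda^{-4})$ uniformly in $\lambda\geq 1$, as in Chiu (2000), it suffices that $\lambda_n/n^{1/8}\to\infty$.

Both assumptions hold, with $\psi_n=0$, when $r$ has bounded support and $\lambda_n$ is its right endpoint. For $d=2$ they also hold for every finite normal mixture, with $\lambda_n=\sigma^{-1}(\log n)^{1/2}+(\log n)^{-1/4}$, where $\sigma$ is the smallest standard deviation. Indeed, $e^{\sigma^2\lambda^2/2}\phi(\lambda)$ then differs by $o(1)$ from a nonzero trigonometric sum, whose squared modulus has integral bounded away from zero over intervals of any given length. For $d=1$, the same applies to the half normal density.

Weak convergence of $n^{1/2}(\tilde\phi-\phi)$ in the uniform norm requires a tail condition on $f$ (Marcus (1981)). Theorem 1 does not, and it covers densities for which $Z$ is unbounded on every interval.

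We next compare $p_f$ with (2.2).

**Theorem 2.** *Let $c>1$, and define $u$ by $E(Y\mid Y>u)=c$. For every density $f$,*

$$p_{\rm rw}(c)<1-\frac{c-1}{E(c-Y\mid Y<c)}\le p_f(c)\le P(Y>u). \tag{3.2}$$

For $d=2$ the bounds on $p_f$ are

$$\frac{ce^{-c}}{c-1+e^{-c}}\le p_f(c)\le e^{1-c}.$$

Thus $0.122<p_f(2.55)<0.213$. For $d=1$ we get $0.121<p_f(3.23)<0.203$. In neither case does any density attain the intended value 0.1.

The upper bound is the maximal inequality of Hardy and Littlewood (1930) in its ergodic form. The lower bound uses the normality of $Z$. We do not claim that either bound is sharp.

## 4. Dependence on the Density

One might hope to repair the calibration by changing $c$. The next theorem rules this out. It also shows that a small fraction of outliers has a disproportionate effect.

**Theorem 3.** *Let $c>1$, let $f$ have a finite fourth moment, and put $f_{s,\ell}(x)=(1-s)f(x)+s\ell^{-1}f(x/\ell)$. There is a constant $b_0>0$ such that, for all sufficiently small $s>0$,*

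$$\liminf_{\ell\to\infty}p_{f_{s,\ell}}(c)\ge p_f(c)+b_0s^{1/2}.$$

*In particular, there is no $c>1$ for which $p_f(c)$ is the same for all $f$.*

For large penalties, the dependence on $f$ can be described precisely. For $0<a\le2$, let $W_a$ be the continuous centered Gaussian process with covariance $|t|^a+|s|^a-|t-s|^a$, and set

$$T_a=\sup_{t>0}\frac1t\int_0^t\{W_a(s)-s^a\}ds,\qquad \kappa_a=E\exp(T_a). \tag{4.1}$$

For $a=0$, let $T_0=\sup_{s>0}\{B(s)-s\}$, where $B$ is a standard Brownian motion, and let $\kappa_0=E\exp(T_0)$.

**Theorem 4.** *Suppose that $\gamma(t)=1-|r(t)|^2$ is regularly varying at zero with index $a\in[0,2]$. Then $p_f(c)/p_{\rm rw}(c)\to\kappa_a$ as $c\to\infty$. Moreover $\kappa_2=3/2$, $\kappa_0=2$, and $3/2<\kappa_a\le e$ for $a<2$.*

Every density with finite variance has $a=2$. At small levels the true probability is then about one and a half times the nominal one, whatever the shape of $f$ and for either value of $d$. Heavier tails make the discrepancy larger.

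The $\kappa_a$ play the part for running averages that the constants of Pickands (1969) play for maxima. One more of them can be read off from the literature. Burkhardt (2008) considers a particle with acceleration $1+\sqrt2\,\dot B$ which leaves the origin with velocity $y>0$, and finds that it never returns with probability $\mathrm{erf}\{(3y/2)^{1/2}\}$. This probability is $P(T_1\le y)$, so $T_1$ is distributed as $\chi_1^2/3$. Hence $\kappa_1=\sqrt3$, which is the constant for the Cauchy density. This value is not used in the proofs.

## 5. A Distribution-Free Criterion

We propose to ignore $Y_n$ wherever it is below the penalty. Let

$$C^*(\Lambda)=c\Lambda-\int_0^\Lambda Y_n(\lambda)\,1\{Y_n(\lambda)>c\}\,d\lambda, \tag{5.1}$$

and let $\hat\Lambda^*(c)$ be its smallest minimizer. No new tuning constant is involved, and the correlation of the noise does not have to be estimated.

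**Theorem 5.** *Let $f$ be any density and let $c>1$.*

(a) *The conclusions of Theorem* 1 *hold for $C^*$ and $\hat\Lambda^*(c)$, under the same assumptions, with $p_f(c)$ replaced by*

$$p^*(c)=c^{-1}E(Y;Y>c)=c^{-1}P(\chi^2_{d+2}>dc).$$

(b) *With probability one, $\hat\Lambda(2c)\le\hat\Lambda^*(c)\le\hat\Lambda(c)$.*

(c) *Let $\psi_n=0$ and fix $n$. With probability one, the proportion of frequencies in $[0,\Lambda]$ that $C^*$ overshoots tends to $c^{-1}E(Y^{(n)};Y^{(n)}>c)$ as $\Lambda\to\infty$. Here $Y^{(n)}=n^{-1}|\sum_{j=1}^n\chi(\theta_j)|^2$, and the $\theta_j$ are independent and uniform on $[0,2\pi]$.*

For $d=2$, $p^*(c)=(1+1/c)e^{-c}$. Part (b) shows that any bound on the order of the cut-off frequency which holds for the penalties $c$ and $2c$ also holds for the new rule. Part (c) is an exact form of the distribution-free property, valid at each sample size.

Table 1 lists some values, all computed from the formulas above.

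Table 1. Limiting overshoot probabilities and penalties.

| | Modulus ($d=2$) | Real part ($d=1$) |
|---|---|---|
| Penalty of Chiu (2000) | 2.55 | 3.23 |
| $p_{\rm rw}$ at that penalty | 0.10 | 0.10 |
| Bounds on $p_f$ at that penalty | 0.122, 0.213 | 0.121, 0.203 |
| Penalty ensuring $p_f\le0.10$ for all $f$ | 3.303 | 4.393 |
| Penalty giving $p^*=0.10$ | 2.625 | 3.374 |
| Penalty giving $p^*=0.05$ | 3.263 | 4.410 |

## 6. Bounded Support and Frequency Grids

For a density on $[0,1]$, Chiu (2000) uses the frequencies $\pi j$ and replaces integrals by sums. A grid also arises when $\tilde\phi$ is computed by the fast Fourier transform. The lower bound in Theorem 2 does not extend to sums. For the uniform density with $d=1$, the variables $Z(\pi j)$ are independent and (2.2) is exact.

A distribution-free rule is still available on a grid. The threshold is replaced by rounding down to a multiple of the penalty. For a fixed spacing $h>0$, let

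$$C^\circ(J)=J-\sum_{j=1}^J\lfloor Y_n(jh)/c\rfloor .$$

**Theorem 6.** *Let $f$ be any density, let $c>1$, and suppose that Assumption* 1 *holds with $\lambda_n=J_nh$ for integers $J_n$. Then*

$$P\{C^\circ(J)\le C^\circ(J_n)\text{ for some }J>J_n\}\to\sum_{k\ge1}P(Y\ge kc).$$

The limit depends on neither $f$ nor $h$. For $d=2$ it is $1/(e^c-1)$, which is 0.1 at $c=\log11$. For $d=1$ the corresponding penalty is about 3.01.

## 7. Proofs

We begin with two lemmas. The first is the classical identity mentioned in Section 1, whose short proof we include.

**Lemma 1.** *Let $v$ be locally integrable, with $t^{-1}\int_0^tv\to\bar v<0$. Let $I$ be the set of $t\ge0$ such that $\int_t^sv\le0$ for all $s>t$. Then $v\le0$ almost everywhere on $I$, and $t^{-1}\int_0^tv1_I\to\bar v$.*

**Proof.** Put $F(t)=\int_0^tv$ and $F^*(t)=\sup_{s\ge t}F(s)$, so that $I=\{F=F^*\}$. For $t<t'$ we have $0\le F^*(t)-F^*(t')\le\int_t^{t'}|v|$. Hence $F^*$ is nonincreasing and absolutely continuous. It is locally constant off $I$, and its derivative equals $v$ almost everywhere on $I$. Finally, $F^*(t)/t\to\bar v$ because $\bar v<0$. □

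In what follows, $g(y)$ denotes either $y-c$ or $y1(y>c)-c$. In both cases

$$\max(-c,\,y-2c)\le g(y)\le y-c. \tag{7.1}$$

Write $H(t)=t^{-1}\int_0^tg\{Y(s)\}ds$ and $\mathcal N=\{\sup_tH(t)\le0\}$, and identify $Y$ with $Y(0)$. Since $r$ vanishes at infinity, the Gaussian process $Z$ is ergodic. Lemma 1, the ergodic theorem and Fubini's theorem give

$$E\{g(Y);\mathcal N\}=Eg(Y),\qquad Y<c\ \text{ almost surely on }\mathcal N. \tag{7.2}$$

Applying the same argument to $g+\eta$ and letting $\eta\downarrow0$ gives $E\{g(Y);\sup H<0\}=Eg(Y)$. Since $g(Y)<0$ on $\mathcal N$, it follows that

$$P(\sup H=0)=0. \tag{7.3}$$

For a function $z$ on $[0,\infty)$, let $\|z\|_*^2=\sup_{t>0}t^{-1}\int_0^t|z|^2$. For a Borel set $A$, let

$$Z_n^A(t)=n^{-1/2}\sum_{j=1}^n\eta_j(t),\qquad \eta_j(t)=1_A(X_j)\chi\{(\lambda_n+t)X_j\}-m_A(t),$$

where $m_A(t)$ is the mean of the first term. Write $Z_n$ when $A$ is the whole line.

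**Lemma 2.** *For all $n$ and $A$, $E\|Z_n^A\|_*\le12P(X_1\in A)^{1/2}$.*

**Proof.** Let $d=2$. Symmetrization and the contraction principle for complex coefficients each cost a factor of two (Ledoux and Talagrand (1991, Lemma 6.3 and Theorem 4.4), the latter applied to real and imaginary parts). Hence $E\|Z_n^A\|_*\le4E\|z\|_*$, where

$$z(t)=n^{-1/2}\sum_j 1_A(X_j)\exp\{i\theta_j+i(\lambda_n+t)X_j\}$$

and the $\theta_j$ are independent uniform phases. The process $z$ is strictly stationary, with $E|z(0)|^2=P(X_1\in A)$. The maximal ergodic inequality gives $P(\|z\|_*>x)\le P(X_1\in A)/x^2$, so $E\|z\|_*\le2P(X_1\in A)^{1/2}$. The process for $d=1$ is $\sqrt2$ times the real part of that for $d=2$, and $8\sqrt2<12$. □

**Proof of Theorem 1.** We treat both choices of $g$, and show that the limit is $1-P(\mathcal N)$. By Assumption 1, $Y_n(\lambda_n+t)=|U_n(t)|^2$, where $\sup_{t\ge0}|U_n(t)-Z_n(t)|\to0$ in probability. Put $H_n(t)=t^{-1}\int_0^tg(|U_n|^2)$. Overshoot is the event $\sup H_n>0$. We consider moderate, small and large $t$ in turn.

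First let $\delta\le t\le R$. By Assumption 1, the second moments of $Z_n$ converge uniformly to those of $Z$. Lindeberg's theorem gives convergence in distribution of $Z_n(0)$, and of each continuous linear functional of $Z_n$ on $L^2[0,R]$. The variances of these functionals converge, as does the expected squared norm, and this gives tightness. Thus $U_n$ converges in distribution to $Z$ in $L^2[0,R]$.

The map $z\mapsto g(|z|^2)$ from $L^2$ to $L^1$ is continuous at each $z$ with $|z|^2\ne c$ almost everywhere, and $Z$ has this property almost surely. Therefore $\sup_{[\delta,R]}H_n$ converges in distribution to $\sup_{[\delta,R]}H$.

For the other two ranges, take $A=\{x:|x|\le L,\ f(x)\le L\}$. Note that $P(X_1\notin A)\to0$ as $L\to\infty$. For small $t$, we have

$$\sup_{t\le\delta}\Big\{\frac1t\int_0^t|Z_n(s)-Z_n(0)|^2ds\Big\}^{1/2}\le\int_0^\delta|(Z_n^A)'|+\|Z_n^{A^c}\|_*+|Z_n^{A^c}(0)|.$$

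By Lemma 2, the right side has mean at most $\sqrt2L\delta+14P(X_1\notin A)^{1/2}$. If $z_0$ is bounded and $|z_0|^2$ is bounded away from $c$, then $|g(|z|^2)-g(|z_0|^2)|$ is at most a constant times $|z-z_0|+|z-z_0|^2$. Since $|U_n(0)|^2$ converges in distribution to $Y$, we obtain, for every $\eta>0$,

$$\lim_{\delta\to0}\limsup_nP\Big\{\sup_{t\le\delta}|H_n(t)-H_n(\delta)|>\eta\Big\}=0. \tag{7.4}$$

For large $t$, write $t^{-1}\int_0^t|Z_n^A|^2=D_1(t)+D_2(t)$, where $D_1$ collects the terms $|\eta_j|^2$ and $D_2$ the cross products. Let $K$ denote constants depending only on $L$. The Fourier transform $\phi_A$ of $f1_A$ is square integrable, so $\int|m_A|^2\le K$. Hence

$$D_1(t)^{1/2}\le\Big\{1+\frac1n\sum_j\min\Big(1,\frac1{t|X_j|}\Big)\Big\}^{1/2}+(K/t)^{1/2}.$$

The right side decreases in $t$ and tends to one in probability, uniformly in $n$.

The function $\Gamma(s,s')=E\{\eta_1(s)\overline{\eta_1(s')}\}$ is bounded in modulus by $|\phi_A(s-s')|+|\phi_A(2\lambda_n+s+s')|+|m_A(s)m_A(s')|$. Therefore

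$$ED_2(t)^2\le\frac2{t^2}\int_0^t\int_0^t|\Gamma|^2\le K/t.$$

By Chebyshev's inequality, $|D_2|\le\epsilon$ at all the points $R(1+\epsilon)^k$, $k\ge0$, except with probability $O(\epsilon^{-3}R^{-1})$. At an intermediate point, the average of $|Z_n^A|^2$ is at most $1+\epsilon$ times its value at the next such point. Lemma 2 controls $Z_n^{A^c}$. Choosing $\epsilon$ small, then $L$ large, and then $R$ large, and using $g(y)\le y-c$ with $c>1$, we get

$$\lim_{R\to\infty}\limsup_nP\Big\{\sup_{t\ge R}H_n(t)\ge0\Big\}=0. \tag{7.5}$$

The convergence on $[\delta,R]$, together with (7.4) and (7.5), shows that every limit point of $P(\sup H_n>0)$ lies between $P(\sup H>0)$ and $P(\sup H\ge-\eta)$, for each $\eta>0$. The first assertion now follows from (7.3).

For the remaining assertions, put $\Delta_n=\sup_{0\le\Lambda\le\lambda_n}\int_\Lambda^{\lambda_n}\{-g(Y_n)\}\ge0$. The smallest minimizer exceeds $\lambda_n$ exactly when $\sup_t tH_n(t)>\Delta_n$, and this event implies overshoot.

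Under Assumption 2, $\lambda_n^{-1}\int_{\lambda_n-\epsilon}^{\lambda_n}Y_n\to\infty$ in probability, because the noise on this interval has $L^2$ norm $O_p(1)$. By (7.1), with probability tending to one, all $\Lambda\le\lambda_n-\epsilon$ contribute negative values to the supremum, and so $\Delta_n\le c\epsilon$. Thus $\Delta_n\to0$ in probability. The lower limit of $P\{\sup_t tH_n(t)>\Delta_n\}$ is then at least $P\{\sup_{[\delta,R]}tH(t)>0\}$, which increases to $P(\sup H>0)$. □

**Proof of Theorem 2.** With $g(y)=y-c$, (7.2) reads

$$E(c-Y;\mathcal N)=c-1,\qquad\text{or equivalently}\qquad E(Y-c;M>c)=0. \tag{7.6}$$

Thus $E(Y\mid M>c)=c$. Among events of a given probability, an upper tail of $Y$ has the largest conditional mean, and this mean is strictly decreasing in the probability. Hence $p_f(c)\le P(Y>u)$.

For the lower bound, write

$$Z(t)=r(t)Z(0)+\zeta(t), \tag{7.7}$$

where $\zeta$ is centered Gaussian and independent of $Z(0)$. By rotation or sign invariance,

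$$\nu(y)=P(\mathcal N\mid Y=y)=P(\|y^{1/2}r+\zeta\|_*^2\le c).$$

The set $\{z:\|z\|_*^2\le c\}$ is closed, convex and symmetric in the space of locally square integrable functions. By the theorem of Anderson (1955), the centered Gaussian measure of such a set does not increase as the set is translated along a ray. So $\nu$ is nonincreasing.

Conditionally on $Y<c$, the nonincreasing functions $c-Y$ and $\nu(Y)$ have nonnegative covariance. Since $Y<c$ on $\mathcal N$, (7.6) gives

$$c-1\ge m(c)\{1-p_f(c)\},\qquad\text{where } m(x)=E(x-Y\mid Y<x).$$

This is the middle inequality in (3.2).

It remains to compare with the random walk. If $F$ is the distribution function of $Y$, then $m(x)=\int_0^xF/F(x)$. The density of $Y$ is decreasing, so $F'(x)\le F(x)/x$. Hence $m'(x)=1-F'(x)\int_0^xF/F(x)^2>0$.

Let $\tau$ be the first $k\ge1$ with $S_k\le0$. Duality gives $E\tau=1/\{1-p_{\rm rw}(c)\}$ (Feller (1971, Chap. XII)). By Wald's identity, $c-1=E(-S_\tau)\{1-p_{\rm rw}(c)\}$. Given $\tau$ and $S_{\tau-1}=x\ge0$, the mean of $-S_\tau$ is $m(c-x)$. As $x>0$ with positive probability, $E(-S_\tau)<m(c)$. This proves the first inequality. □

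**Proof of Theorem 3.** We first show that, for the density $f$,

$$\liminf_{\epsilon\to0}\epsilon^{-1}P(M<c,\ Y>c-\epsilon)>0. \tag{7.8}$$

The moment condition gives $Y(t)$ continuously differentiable paths. The average of $Y$ over $[t,v]$ extends continuously to $t\le v\le\infty$, with value $Y(t)$ at $v=t$ and value one at $v=\infty$. Its maximum $M(t)$ over $v$ is therefore continuous.

By (7.3) and Theorem 2, both $\{M<c\}$ and its complement have positive probability. By ergodicity and stationarity, with positive probability the open set $\{t:M(t)<c\}$ has a component with left endpoint $t_0\in(0,1)$.

At that point $M(t_0)=c$. On the component we have $Y(t)\le M(t)<c$. Splitting $[t_0,v]$ at a point of the component shows that its average is less than $c$ for each $v>t_0$. The maximum is thus attained at $v=t_0$, so $Y(t_0)=c$. Since $Y(t)$ is locally Lipschitz, the set of $t\in(0,1)$ with $M(t)<c$ and $Y(t)>c-\epsilon$ then has length at least a positive random multiple of $\epsilon$, for small $\epsilon$. Fatou's lemma and stationarity give (7.8).

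The process belonging to $f_{s,\ell}$ is

$$\tilde Z(t)=(1-s)^{1/2}Z(t)+s^{1/2}Z_1(\ell t),$$

where $Z_1$ is an independent copy of $Z$. For fixed $t$, as $\ell\to\infty$, the average of $|\tilde Z|^2$ over $[0,t]$ converges in probability to $(1-s)t^{-1}\int_0^tY+s$. Here the square of $Z_1$ is handled by the ergodic theorem, and the cross term has variance tending to zero because $r$ vanishes at infinity.

The variable $\tilde Z(0)$ does not depend on $\ell$, and by (7.2) absence of overshoot requires $|\tilde Z(0)|^2\le c$. Using finitely many rational $t$, and then all of them, we find that

$$\limsup_\ell\{1-p_{f_{s,\ell}}(c)\}\le P\{M\le c_s,\ |\tilde Z(0)|^2\le c\},\qquad c_s=\frac{c-s}{1-s}. \tag{7.9}$$

Gaussian measures are log-concave (Borell (1974)), so $P(\|Z\|_*\le x)$ is a log-concave function of $x$. It is positive for $x>1$, and hence locally Lipschitz there. It follows that $P(M\le c_s)=1-p_f(c)+O(s)$.

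If $Y>c-s^{1/2}$ and $s$ is small, then $(1-s)^{1/2}|Z(0)|\ge c^{1/2}-s^{1/2}$. In that case $|\tilde Z(0)|^2>c$ whenever the component of $Z_1(0)$ in the direction of $Z(0)$ exceeds one. Given $Z$, this has a fixed positive probability. By (7.8), the right side of (7.9) is at most $1-p_f(c)+O(s)-2b_0s^{1/2}$ for some $b_0>0$. □

**Proof of Theorem 4.** Finite dimensional convergence gives a lower bound on $p_f(c)$. We then show that the limit satisfies an analogue of (7.6), which forces the bound to be exact.

Put $V(t)=dY(t)/2$ and $b=dc/2$, so that $V=V(0)$ has a gamma distribution with shape $d/2$. For $0<y<b$, let $\mu_c(y)=P(M>c\mid V=b-y)$, and let $w_c(y)$ be the density of $V$ at $b-y$ divided by $P(V>b)$. Set both to zero for $y\ge b$. Then $w_c(y)\to e^y$ uniformly on bounded sets. By (7.2) and (7.6),

$$\frac{p_f(c)}{P(Y>c)}=1+\int_0^\infty w_c\mu_c\,dy,\qquad \int_0^\infty yw_c\mu_c\,dy=E(V-b\mid V>b)\to1. \tag{7.10}$$

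Let $\mu^a(y)=P(T_a>y)$. We shall prove that

$$\liminf_{c\to\infty}\mu_c(y)\ge\mu^a(y),\qquad \int_0^\infty ye^y\mu^a(y)dy=1. \tag{7.11}$$

For the first relation, condition on $Z(0)=z>0$ with $dz^2/2=b-y$. By (7.7),

$$V(t)-V=-V\gamma(t)+G(t)+d|\zeta(t)|^2/2,\qquad G(t)=d\,z\,\mathrm{Re}\{\overline{r(t)}\zeta(t)\}.$$

We have $E|\zeta(t)|^2=\gamma(t)$. The covariance $k=E\{\zeta(t)\overline{\zeta(s)}\}$ satisfies $|k|^2\le\gamma(t)\gamma(s)$. Taking squared moduli in $r(t-s)=r(t)\overline{r(s)}+k$ gives

$$\mathrm{Cov}\{G(t),G(s)\}=2V\,\mathrm{Re}\{\overline{r(t)}r(s)k\}=V\big[\gamma(t)+\gamma(s)-\gamma(t-s)+O\{\gamma(t)\gamma(s)\}\big].$$

Let $q_s$ be the smallest positive solution of $b\gamma(q_s)=s$; it tends to zero as $c\to\infty$. We use the uniform convergence theorem for regularly varying functions (Bingham, Goldie and Teugels (1987, Theorem 1.5.2)).

If $a>0$, then $b\gamma(q_1t)\to|t|^a$ uniformly on bounded sets. The averages of $V(\cdot)-V$ over $[0,q_1t]$, for finitely many $t$, therefore converge jointly to the averages in (4.1).

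If $a=0$, then $b\gamma\le s$ on $[0,q_s]$, and $q_s/q_{s'}\to0$ for $s<s'$. For almost all $(v,v')\in(0,1)^2$, we have $b\gamma(vq_s)\to s$ and $b\gamma(vq_s-v'q_{s'})\to\max(s,s')$. By bounded convergence, the averages over $[0,q_s]$ converge jointly to Gaussian variables with means $-s$ and covariances $\min(s,s')$.

In both cases, $M>c$ as soon as one of these averages exceeds $y$. The first relation in (7.11) follows.

For $a=0$ the second relation is immediate, since $\mu^0(y)=e^{-2y}$. For $a>0$, let $\xi(t)=W_a(t)-|t|^a$ on the whole line. Let $Q$ be the image of $e^{-x}dx\times P$ under $\omega=x+\xi$, where $x$ ranges over the real line.

The measure $Q$ is shift invariant (Kabluchko, Schlather and de Haan (2009)). Indeed, after weighting $P$ by $e^{\xi(s)}$, the process $\xi(s+\cdot)-\xi(s)$ has the original law of $\xi$. Dieker and Yakir (2014) use the same change of measure for Pickands' constants.

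Let $\mathcal O$ be the set of $t$ such that $\int_t^v\omega>0$ for some $v>t$. Since $\omega(t)\to-\infty$ as $|t|\to\infty$, $\mathcal O$ is bounded and open. As in Lemma 1, the integral of $\omega$ over each component of $\mathcal O$ is zero. For any function $\varphi\ge0$, shift invariance and Fubini's theorem give

$$\int_{\{0\in \mathcal O\}}\varphi\{\omega(0)\}\,dQ=\int_{\{0\in \mathcal O\}}\frac1{|\mathcal O|}\int_{\mathcal O}\varphi\{\omega(t)\}dt\,dQ.$$

The right side is the same for $\varphi(x)=\max(x,0)$ as for $\varphi(x)=\max(-x,0)$. The left side is $\int_0^\infty xe^{-x}dx=1$ in the first case, and $\int_0^\infty ye^y\mu^a(y)dy$ in the second. This proves (7.11).

By (7.11) and dominated convergence, the positive part of $ye^y\mu^a-yw_c\mu_c$ has integral tending to zero. By (7.10), so does the whole difference, and hence so does its absolute value. Thus $\int_\eta^\infty w_c\mu_c\to\int_\eta^\infty e^y\mu^a$ for each $\eta>0$, while the integrals over $(0,\eta)$ are $O(\eta)$. We conclude that

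$$p_f(c)/P(Y>c)\to1+\int_0^\infty e^y\mu^a(y)dy=\kappa_a.$$

Since $p_{\rm rw}(c)\sim P(Y>c)$, this is the required limit.

We now evaluate the constants. The formula for $\mu^0$ gives $\kappa_0=2$. For $a=2$, $W_2(t)=\sqrt2Nt$ with $N$ standard normal. Hence

$$T_2=\sup_{t>0}(Nt/\sqrt2-t^2/3)=\tfrac38\max(N,0)^2,\qquad \kappa_2=\tfrac12+\tfrac12(1-\tfrac34)^{-1/2}=\tfrac32.$$

The bound $\kappa_a\le e$ follows from Theorem 2, applied with $d=2$ to a symmetric stable density.

Finally, let $0<a<2$. By self-similarity, $\mu^a(x^2)=P(\Sigma>x)$ for $x>0$, where

$$\Sigma=\sup_{t>0}\frac{t^{-1}\int_0^tW_a}{1+t^a/(a+1)}.$$

The numerator has variance $2t^a/(a+2)$. The largest variance of the ratio is therefore $\sigma^2=(a+1)/(2a+4)$, which is less than $3/8$.

Let $\Phi$ be the standard normal distribution function. The Gaussian isoperimetric inequality (Borell (1975)) says that $\Phi^{-1}\{P(\Sigma\le x)\}-x/\sigma$ is nondecreasing. Since $\Phi^{-1}\{1-\mu^2(x^2)\}=(8/3)^{1/2}x$, the difference $\mu^a-\mu^2$ vanishes at no more than one point, and can change sign only from positive to negative. By (7.11), $\int ye^y(\mu^a-\mu^2)dy=0$, so it does change sign, at some $y_0>0$. Therefore

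$$\kappa_a-\kappa_2=\int_0^\infty e^y(1-y/y_0)\{\mu^a(y)-\mu^2(y)\}dy>0.\qquad\square$$

**Proof of Theorem 5.** Take $g(y)=y1(y>c)-c$. The proof of Theorem 1 shows that the limit in (a) is $1-P(\mathcal N)$. By (7.2), $g(Y)=-c$ on $\mathcal N$, and so $-cP(\mathcal N)=E(Y;Y>c)-c$. This proves (a).

For (b), suppose that $g_1\le g_2$, and let $\Lambda_i$ be the smallest maximizer of $\int_0^\Lambda g_i(Y_n)$. If $\Lambda_1>\Lambda_2$, then $g_1(Y_n)$ has a positive integral over $[\Lambda_2,\Lambda_1]$. So does $g_2(Y_n)$, which contradicts the definition of $\Lambda_2$. Now apply (7.1).

For (c), the $X_j$ are almost surely linearly independent over the rationals. The set $\{Y^{(n)}=c\}$ is null in the torus, because $Y^{(n)}$ is an analytic function of the phases with mean one. By Weyl's equidistribution theorem, $\Lambda^{-1}\int_0^\Lambda g(Y_n)\to Eg(Y^{(n)})<0$. In Lemma 1 with $v=g(Y_n)$, $I$ is the set of frequencies that are not overshot, and $v=-c$ almost everywhere on $I$. Hence $I$ occupies the limiting proportion $-Eg(Y^{(n)})/c$. □

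**Proof of Theorem 6.** Lemma 2 and the proof of (7.5) hold with sums over the grid in place of integrals, after two changes. The bound $1/(t|X_j|)$ becomes $1/(k|\sin hX_j|)$ for an average of $k$ terms. Square integrability of $\phi_A$ becomes $\sup_x\sum_j|\phi_A(x+jh)|^2<\infty$, which follows from Parseval's formula because $f1_A$ is bounded and has bounded support.

Since $\lfloor y/c\rfloor\le y/c$, large values of $J-J_n$ can therefore be neglected. For bounded values, the multivariate central limit theorem applies, since $Y$ has no atoms. The required limit is thus $P(R_k\ge0\text{ for some }k\ge1)$, where

$$R_k=\sum_{j=1}^k\{\lfloor Y(jh)/c\rfloor-1\}.$$

The increments of $R_k$ are stationary, ergodic and integer valued. They are at least $-1$ and have negative mean. Put $R_k^*=\max_{l\ge k}R_l$. Then $R_k^*-R_{k+1}^*$ is the indicator of the event that $R_l<R_k$ for all $l>k$. Averaging over $k$ and using the ergodic theorem gives

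$$P(R_k<0\text{ for all }k\ge1)=1-E\lfloor Y/c\rfloor,$$

which is the ballot theorem for stationary sequences. Finally, $E\lfloor Y/c\rfloor=\sum_{k\ge1}P(Y\ge kc)$. □
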